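\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\Nt}{\widetilde{N}}
\newcommand{\pt}{\tilde{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{On the Price of Adaptive Attacks in Conformal Novelty Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the false discovery rate (FDR) of conformal novelty detection against attackers who see all the data before acting. Zhang et al.\ (2025) showed that attacking $a$ null test points adds at most $a\,\E[1/(\Rt\vee1)]$ to the FDR bound, where $\Rt$ is the number of rejections after the attack. Their theorem requires targets fixed in advance and a perturbation that is symmetric in the other null samples. We remove both conditions. For a one-class detector at level $\alpha\le1/4$, with at least as many calibration points as test points, every attack on $a$ test points adds at most a constant times $a\,\E[\log(e+\alpha\Rt/a^2)/(\Rt\vee1)]$. A matching lower bound shows that the logarithm is necessary. Our general theorem contains the earlier one, and also covers poisoned calibration data and AdaDetect with stable retraining. For AdaDetect with an arbitrary learner, we find the sharp order of the cost of choosing targets adaptively, and show that one unrestricted point can raise the FDR to one.
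\end{abstract}

\section{Introduction}
Suppose that a user holds a sample of normal observations and must find the novelties in a new batch of $m$ points, of which $m_0$ are normal. The one-class method of Bates et al.~\cite{bates} and AdaDetect~\cite{marandon} do this by applying the Benjamini--Hochberg (BH) procedure~\cite{bh} to conformal $p$-values. Both keep the FDR below $\alpha m_0/m$ in finite samples.

Zhang, Pournaderi, Clifford, Xiang and Varshney~\cite{zhang} asked what remains of this guarantee when $m_a$ null test points are attacked. Their main theorem states that
\begin{equation}\label{eq:old}
\FDR\le \frac{m_0-m_a}{m}\,\alpha+m_a\,\E\Big[\frac1{\Rt\vee1}\Big].
\end{equation}
It assumes that the attacked set is fixed, and that the attack treats the calibration points and the remaining null test points symmetrically. These conditions preserve exchangeability. An attacker who queries the detector first will typically violate both, and the query-based attack in~\cite{zhang} is left there without a bound. This leads to two questions.

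\emph{What does an attacker gain by looking at the data?} Besides planting false discoveries, the attacker can steer the BH threshold to a place where untouched nulls happen to be overrepresented. With about $r$ rejections, the false discovery proportion (FDP) fluctuates on the scale $\sqrt{\alpha/r}$, so one might expect a loss of that order. We show that the worst-case loss from $a$ points is of order
\[
\frac ar\log\Big(e+\frac{\alpha r}{a^2}\Big).
\]

\emph{What changes when the score is retrained on the attacked data?} Our bound persists if retraining moves the ranks only slightly. For an arbitrary learner, the attacked points can reveal which samples belong to the test set, and the loss can be much larger.

\subsection{Contributions and Outline}
We make three contributions. First, Theorem~\ref{thm:main} extends~\eqref{eq:old} to attacks with data-dependent targets and no symmetry. It rests on an optional stopping inequality for times that may depend on the whole path (Proposition~\ref{prop:stop}). Second, Theorem~\ref{thm:lower} gives a matching lower bound, so~\eqref{eq:old} cannot be extended by enlarging its second term by a constant factor. Third, Theorem~\ref{thm:retrain} treats adaptively chosen targets for every AdaDetect learner, and Section~\ref{sec:examples} shows that neither its rate nor its remaining symmetry condition can be improved away. Longer proofs are in the appendices.

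\subsection{Related Works}
\noindent{\bf Attacks on FDR procedures.} Apart from~\cite{zhang}, the closest work is that of Chen, Szechtman and Seri~\cite{chen}. They pose the problem of an omniscient adversary who changes a given number of independent $p$-values. They compute the FDR increase of a particular attack, INCREASE-$c$, and give an optimal algorithm for one change. We bound the FDR over all attacks. Our lower bound lets the attacker choose between an injection like theirs and no injection. Byzantine attacks on distributed BH are studied in~\cite{byz}.

\noindent{\bf Bounds that tolerate selection.} Su~\cite{su} proves $\FDR\le\alpha+\alpha\log(1/\alpha)$ when the nulls are positively dependent and the non-nulls are adversarial. This excess does not shrink with the attacker's budget. Simultaneous FDP bounds~\cite{kr,gazin,meah,song} apply to any threshold, but they pay for the full fluctuation of the FDP. For a bounded budget, our excess is $O(\log r/r)$ rather than of order $r^{-1/2}$.

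\noindent{\bf Tools.} The reverse martingale approach to BH is from~\cite{sts}; see~\cite{mary} for conformal $p$-values and~\cite{gazin} for their joint law. The square-root cost of selecting among finitely many scores is familiar from adaptive data analysis~\cite{russo}.

\section{Background}
We observe null samples $Z_1,\dots,Z_n$ and test samples $Z_{n+1},\dots,Z_{n+m}$. The test indices $[1:m]$ split into nulls $\Hc_0$ and non-nulls $\Hc_1$, of sizes $m_0$ and $m_1$. The first $k$ null samples are used for training and the other $\ell=n-k$ for calibration. Put
\[
L=\ell+1,\qquad \lambda=1+m/L.
\]
The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants.

\begin{assumption}\label{ass}
Given the non-null test samples, all $n+m_0$ null samples are exchangeable.
\end{assumption}

Both detection schemes have three steps.

\textbf{Step 1: Learn a score $\hat s$.} Large scores indicate novelty. The one-class scheme uses only the training samples. AdaDetect also uses the mixed sample $Z_{k+1},\dots,Z_{n+m}$, without regard to its order.

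\textbf{Step 2: Compute $p$-values.} Set $p_i=\big(1+\#\{j\in[k+1:n]:\hat s(Z_j)\ge\hat s(Z_{n+i})\}\big)/L$.

\textbf{Step 3: Apply BH at level $\alpha\in(0,1)$.} Let $R$ be the largest $j\in[0:m]$ such that at least $j$ of the $p$-values are at most $\alpha j/m$. Reject those that are at most $\alpha R/m$; there are exactly $R$ of them.

The FDP is the number of rejected indices in $\Hc_0$ divided by $R\vee1$, and $\FDR=\E[\FDP]$. An attacked null still counts as a null.

\section{Adaptive Attacks}
\subsection{Attack Setting}
We allow two stages, either of which may be absent.

\textbf{Stage 1: Symmetric attack.} This is the model of~\cite{zhang}. The points in a fixed set $\Ac\subseteq\Hc_0$ of size $m_a$ are replaced. The replacements are invariant under permutations of the \emph{pool}, which consists of the calibration points and the test points in $\Hc_0\setminus\Ac$. Let $p$ be the resulting $p$-values. As usual, we assume that the pool scores have no ties, which independent tie-breaking ensures.

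\textbf{Stage 2: Adaptive attack.} The attacker sees all data, labels and algorithms and attacks again. The user ends up with $p$-values $\pt\in\{1/L,\dots,1\}^m$ and makes $\Rt$ rejections. We assume only that, for given integers $a,d\ge0$, almost surely
\begin{equation}\label{eq:model}
|\pt_i-p_i|\le d/L\quad\text{for all but at most $a$ indices $i$.}
\end{equation}
The exceptional indices may be random and may include non-nulls. Three cases are covered.
\begin{itemize}
\item Any attack on $a$ test points satisfies~\eqref{eq:model} with $d=0$ if the score is not retrained. This includes every such attack on the one-class scheme, in particular the surrogate attack of~\cite{zhang}.
\item In the one-class scheme, the attacker may also replace any $d$ calibration points.
\item Suppose that retraining AdaDetect changes the scores of untouched points by at most $\eta$. Then~\eqref{eq:model} holds if no closed interval of length $2\eta$ contains more than $d$ calibration scores.
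\end{itemize}

\subsection{Analysis}
Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} and~\eqref{eq:model} hold, with $a\ge1$ and $\alpha+d/L\le1/4$. Put $b=a+(1+d/\alpha)\,m/L$. Then
\begin{equation}\label{eq:main}
\FDR\le\frac{m_0-m_a}{m}\,\alpha+m_a\,\E\Big[\frac1{\Rt\vee1}\Big]
+C\,\E\bigg[\frac{b}{\Rt\vee1}\log\Big(e+\frac{\lambda\alpha(\Rt\vee1)}{b^2}\Big)\bigg].
\end{equation}
If $a=d=0$, the bound holds without the last term, for every $\alpha$. If the user reports the rejections only when $\Rt\ge r$, for a fixed integer $r\ge1$, then $\Rt\vee1$ may be replaced throughout by $\Rt\vee r$.
\end{theorem}

The case $a=d=0$ is~\eqref{eq:old}. Together with Theorem~\ref{thm:lower} below, the theorem determines the worst case for the one-class scheme.

\begin{corollary}\label{cor}
Let $\alpha\le1/4$ and $1\le a\le r$. Suppose that the one-class scheme reports its rejections only when there are at least $r$. Over all $L\ge m$, all scores and data satisfying our assumptions, and all attacks on $a$ test points,
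\[
\sup\FDR-\alpha\asymp\frac ar\log\Big(e+\frac{\alpha r}{a^2}\Big).
\]
\end{corollary}
\begin{proof}
Take $m_a=d=0$ in Theorem~\ref{thm:main}. Then $a\le b\le2a$ and $\lambda\le2$, and $x\mapsto\log(e+x)/x$ is decreasing. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
If~\eqref{eq:model} fails with probability $\delta$, apply the theorem to the vector that equals $p$ on that event and $\pt$ elsewhere. This adds at most $C(m_a+b)\delta$ to~\eqref{eq:main}.
\end{remark}

Since Stage~2 destroys exchangeability, we work with the $p$-values before it. Put $\mu=m_0-m_a$ and
\[
V(c)=\#\{i\in\Hc_0\setminus\Ac:Lp_i\le c\},\qquad N(c)=\#\{i:Lp_i\le c\}.
\]
Call $(V(c))_{0\le c\le L}$ a \emph{uniform path of slope $\rho=\mu/L$} if $V(0)=0$ and its $L$ increments are uniform over the nonnegative integer vectors with sum $\mu$. Write $M_c=V(c)/c$ and $\Fc_c=\sigma(V(c),\dots,V(L))$. Martingales and stopping times refer to this filtration, with $c$ running downward.

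\begin{lemma}\label{lem:path}
Let $\Gc$ be generated by the unordered pool scores and the other test scores after Stage~1. Given $\Gc$, the path $V$ is uniform, and $N(c)=V(c)+G(c+V(c))$ for $1\le c\le\ell$, where $G$ is a nondecreasing $\Gc$-measurable function.
\end{lemma}
\begin{proof}
Permuting the pool preserves the law of the data, the Stage~1 replacements and the learned score. Hence, given $\Gc$, the calibration points occupy a uniform $\ell$-subset of the ranked pool. The increments of $V$ count the test points in the $L$ gaps, so $V$ is uniform. A test point has $Lp_i\le c$ exactly when its score exceeds the $c$th largest calibration score, which has rank $c+V(c)$ in the pool. Take $G(j)$ to be the number of test scores outside the pool that exceed the $j$th largest pool score.
\end{proof}

Given $\Fc_c$, a uniform path restricted to $[0:c]$ is uniform with slope $M_c$. Thus for $c'<c$ the variable $V(c')$ is beta-binomial with parameters $(V(c);c',c-c')$. Its factorial moments show that for each integer $\nu\ge1$,
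\begin{equation}\label{eq:fact}
\frac{V(c)(V(c)-1)\cdots(V(c)-\nu+1)}{c(c+1)\cdots(c+\nu-1)}\quad\text{is a martingale.}
\end{equation}
In particular $M$ is a martingale with mean $\rho$, and
\begin{equation}\label{eq:var}
\operatorname{Var}(M_{c'}\mid\Fc_c)=M_c(1+M_c)\frac{c-c'}{c'(c+1)}\le M_c(1+M_c)\Big(\frac1{c'}-\frac1c\Big).
\end{equation}
The next lemma bounds the gain from an unrestricted choice of threshold.

\begin{lemma}\label{lem:free}
Consider at most $K$ uniform paths of slope $\rho$, with any dependence among them. Let $\nu\ge2$ be an integer and $\theta=\rho K^{1/\nu}$. There is a function $\Xi\ge0$ of the paths, with $\E\Xi\le2\theta/(\nu-1)$, such that for every path and every $c$,
\[
M_c\le\theta+\Xi+\nu(1+2\theta)/c.
\]
\end{lemma}
\begin{proof}
Let $Y$ be the maximum of $(V(c)-\nu)_+/(c+\nu)$ over all paths and all $c$. The maximal inequality for~\eqref{eq:fact} and a union bound give $\P(Y\ge y)\le(\theta/y)^\nu$. Since $M_c\le Y+\nu(1+Y)/c$, we can take $\Xi=(Y-\theta)_++\nu(Y-2\theta)_+$. Integrating the tail gives $\E\Xi\le\theta(1+\nu2^{1-\nu})/(\nu-1)\le2\theta/(\nu-1)$.
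\end{proof}

A small attack has much less freedom. It can select only thresholds at which BH nearly stopped, and we show that these are rare. Let $g_j$ be the mass function of a sum of $j$ independent geometric variables on $\{0,1,\dots\}$, each with mean $\theta>0$ and variance $w_\theta=\theta(1+\theta)$. For $j\ge4$ and $|t|\le\pi$, its characteristic function has modulus
\[
\big(1+4w_\theta\sin^2(t/2)\big)^{-j/2}\le(1+jw_\theta t^2/\pi^2)^{-2}.
\]
Write $\Delta_h^2f(x)=f(x)-2f(x+h)+f(x+2h)$. Fourier inversion gives
\begin{equation}\label{eq:local}
\|g_j\|_\infty\lesssim(jw_\theta)^{-1/2},\qquad
\|\Delta_h^2g_j\|_\infty\lesssim h^2(jw_\theta)^{-3/2}\qquad(j\ge4).
\end{equation}

\begin{lemma}\label{lem:near}
Let $S_t$ be an integer $v$ minus the sum of the first $t$ such geometric variables. Let $\beta_t\in\mathbb Z\cup\{\infty\}$ be any deterministic sequence. Let $\eps,s$ be positive integers with $sw_\theta\ge\eps^2/64$. Define
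\[
E_j=\{S_t<\beta_t\text{ for all }1\le t\le js,\text{ and }S_t\ge\beta_t-\eps\text{ for some }(j-1)s<t\le js\}.
\]
Then $\sum_{j\ge5}\P(E_j)\lesssim\eps/\sqrt{sw_\theta}$.
\end{lemma}
\begin{proof}
Let $\tau$ be the first $t\ge1$ with $S_t\ge\beta_t$. Put $h_0=\lceil8\sqrt{sw_\theta}\rceil$, so that $\eps\le h_0\asymp\sqrt{sw_\theta}$. For $j\ge5$ define
\[
f_j(x)=\P\big(\tau>(j-5)s,\ S_{(j-1)s}=x\big),\qquad
\delta_j=\max_{h_0\le h<2h_0}\|\Delta_h^2f_j\|_\infty.
\]
By the Markov property,
\[
f_j(x)=g_{(j-1)s}(v-x)-\E\big[g_{(j-1)s-\tau}(S_\tau-x);\ \tau\le(j-5)s\big].
\]
Hence~\eqref{eq:local} yields
\[
\delta_j\lesssim\frac1{\sqrt{sw_\theta}}\bigg((j-1)^{-3/2}+\sum_{i=1}^{j-5}\frac{\P(\lceil\tau/s\rceil=i)}{(j-1-i)^{3/2}}\bigg),
\]
and therefore $\sum_j\delta_j\lesssim1/\sqrt{sw_\theta}$.

Let $B=\min_{(j-1)s<t\le js}(\beta_t-S_t+S_{(j-1)s})$, which is independent of the walk up to time $(j-1)s$. We may assume that $B$ is finite, since otherwise $E_j$ is empty. On $E_j$ we have $B-\eps\le S_{(j-1)s}<B$. Also, $S_{(j-1)s}\ge B$ implies $\tau\le js$.

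Since $f_j\ge0$, we have $f_j(x)\le2f_j(x+h)+\delta_j$ for $h_0\le h<2h_0$. If $x\ge B-\eps$, then $x+h\ge B$. Averaging over $h$ gives
\begin{align*}
\P(E_j)\le\E\sum_{x=B-\eps}^{B-1}f_j(x)
&\le\frac{2\eps}{h_0}\,\E\sum_{y\ge B}f_j(y)+\eps\delta_j\\
&\le\frac{2\eps}{h_0}\,\P\big((j-5)s<\tau\le js\big)+\eps\delta_j.
\end{align*}
The last probabilities sum to at most $5$.
\end{proof}

These lemmas lead to the inequality behind Theorem~\ref{thm:main}.

\begin{proposition}[Stopping at a near miss]\label{prop:stop}
Let $V$ be a uniform path of length $L\ge4$ and slope $\rho$, and put $w=\rho(1+\rho)$. Let $\beta_c\in\mathbb Z\cup\{\infty\}$ be deterministic, with $\beta_1=0$ and $\beta_c=\infty$ for $c>L/4$. Let $\eps\ge1+\rho$ be an integer. Every random index $T\in[1:L]$ with
\begin{equation}\label{eq:adm}
V(T)\ge\beta_T-\eps,\qquad V(c)<\beta_c\ \text{ for all }c>T
\end{equation}
satisfies
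\[
\E M_T\le\rho+C\,\E\varphi(T),\qquad\text{where }\ \varphi(x)=\frac\eps x\log\Big(e+\frac{xw}{\eps^2}\Big).
\]
\end{proposition}

The index $T$ need not be a stopping time. The proof is in Appendix~\ref{app:main}, and the logarithm arises there as follows. Near position $c$, the expected number of blocks of length $s$ that contain a near miss is at most of order $\eps/\sqrt{sw}$. Each is worth about $\sqrt{sw}/c$ to the attacker. So every dyadic block length contributes at most the same amount, of order $\eps/c$.

\subsection{AdaDetect with an Arbitrary Learner}
We now drop~\eqref{eq:model} and consider the following attack on clean data. The attacker builds a perturbation map $f$ that is invariant under permutations of the calibration and null test points. The oracle and direct attacks of~\cite{zhang} use maps of this kind. The attacker then chooses at most $a$ test points \emph{in any way} and replaces each chosen $z$ by $f(z)$. The user runs AdaDetect on the result.

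\begin{theorem}\label{thm:retrain}
Let $1\le a\le m$, $H=a\log(e(\ell+m)/a)$ and $\omega=\E[1/(\Rt\vee1)]$. Under Assumption~\ref{ass}, for every learner and every $\alpha\in(0,1)$, this attack satisfies
\[
\FDR\le\frac{m_0}{m}\,\alpha+a\omega+C\big(\sqrt{\lambda\alpha H\omega}+\lambda H\omega\big).
\]
\end{theorem}
\begin{proof}
List the calibration and null test points in uniformly random order. Condition on this list, the training points, the non-nulls, and any independent seeds used by $f$ or the learner. The calibration points form a uniform $\ell$-subset of the list, and $f$ is fixed.

Each set $J$ of at most $a$ of the $\ell+m$ mixed points now determines an attacked mixed sample, up to order, and hence a score $\hat s_J$. There are at most $e^H$ such sets. Rank the unperturbed list by decreasing $\hat s_J$, breaking ties by position. Let $V_J(c)$ count the null test points preceded by fewer than $c$ calibration points. Each $V_J$ is a uniform path of slope $\rho=m_0/L$.

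If $\Rt\ge1$, there are at most $a+V_J(\lfloor\alpha L\Rt/m\rfloor)$ false rejections, where $J$ is the chosen set. Lemma~\ref{lem:free} gives
\[
\FDR\le\frac{m_0}m\,\alpha\,e^{H/\nu}\,\frac{\nu+1}{\nu-1}+\big(a+\nu+2\nu\rho e^{H/\nu}\big)\omega.
\]
For $\nu\ge2H$ this is at most $\alpha m_0/m+a\omega+C(\alpha H/\nu+\lambda\nu\omega)$. Take $\nu=\lceil2H+\sqrt{\alpha H/(\lambda\omega)}\rceil$.
\end{proof}

\section{Worst-case Examples}\label{sec:examples}
\subsection{The Logarithm Is Necessary}
\begin{theorem}\label{thm:lower}
Let $\alpha\le1/4$ and let $1\le a\le r$ be integers. There are sizes $\ell\ge m$, independent real-valued data satisfying Assumption~\ref{ass}, a fixed score, and an attack on a fixed set of $a$ null test points, such that $\Rt\ge r$ almost surely and
\[
\FDR-\alpha\gtrsim\frac ar\log\Big(e+\frac{\alpha r}{a^2}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The attacker makes a single binary decision: to give all $a$ points the highest score, or the lowest. In this example the right side of~\eqref{eq:old}, with $m_a=a$, is at most $\alpha+a/r$.

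\subsection{The Cost of Retraining}
\begin{proposition}\label{prop:sqrt}
Fix $\alpha\le1/4$. For all large even $m$ and all $1\le a\le\sqrt m$, there is an instance of Theorem~\ref{thm:retrain} with $\ell=m$, $m_0=m/2$, $\Rt\ge m/2$ and
\[
\FDR-\frac{m_0}m\,\alpha\gtrsim\sqrt{\frac{\alpha a\log m}{m}}\asymp\sqrt{\lambda\alpha H\omega}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:sqrt}. Appendix~B of~\cite{zhang} states the bound $\alpha m_0/m+a\omega$ for random attack sets. Proposition~\ref{prop:sqrt} shows that this bound does not hold for general data-dependent sets.

Finally, some restriction on the learner or on the perturbation is needed. The next example uses the familiar fact that one vector controls a mean~\cite{krum}. Balachandran~\cite{bala} uses a similar linear system to attack a detector whose calibration set is known.

\begin{proposition}\label{prop:one}
Let the data lie in dimension at least $\ell+m$ and have a joint density. Let $k\ge1$ and $\alpha(m_0-1)L\ge m$. Let $\hat s(z)=\langle z,v\rangle$, where $v$ is the mean of the mixed sample minus the mean of the training sample. An attack on one fixed null test point achieves $\FDR=1$ with $\Rt\ge m_0-1$.
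\end{proposition}
\begin{proof}
The attacked point can make $v$ equal to any vector. The other $\ell+m-1$ mixed points are almost surely linearly independent. So the attacker can give score $1$ to the other null test points, $0$ to the calibration points, and $-1$ to the non-nulls. These nulls have $p$-value $1/L$ and are all rejected. The non-nulls have $p$-value $1$.
\end{proof}

\section{Discussion}
The cost of adaptivity is a logarithmic factor when the score is fixed, and it can be much larger when the attack reaches the learner. We mention two directions that remain open.

{\bf Usable constants.} Corollary~\ref{cor} gives the order of the level reduction that protects the one-class scheme against every attack of a given size. We have not tracked the constant, and a practical correction would need a good value for it. Our lower bound also does not settle the best dependence on $d$ or on large $m/L$.

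{\bf Query-limited attackers.} Proposition~\ref{prop:one} uses knowledge of the calibration data. For the surrogate attack on AdaDetect, we obtain a bound only when retraining satisfies~\eqref{eq:model}. It would be useful to know what this weaker attacker can do to unstable learners.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first prove Proposition~\ref{prop:stop} and then reduce the theorem to it.

\begin{proof}[Proof of Proposition~\ref{prop:stop}]
The case $\rho=0$ is trivial. Multiplying $\eps$ by $24$ preserves~\eqref{eq:adm} and increases $\varphi$ by at most that factor. So assume $\eps\ge24(1+\rho)$, and set
\[
\gamma=w/\eps\le\rho/24,\qquad q_*=\eps^2/w=\eps/\gamma\ge576.
\]
Define the stopping times
\[
\tau=\max\{c:V(c)\ge\beta_c\},\qquad\sigma=\max\{c:V(c)\ge\beta_c-\eps\}.
\]
Then $\tau\le T\le\sigma\le L/4$. Put $u=\E[1/\sigma]$. Since $\varphi$ is decreasing, $\eps u\le\E\varphi(\sigma)\le\E\varphi(T)$.

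Let $q_0$ be the largest power of two not exceeding $L$. Below, $q$ ranges over the powers of two up to $q_0$. Define the stopping times
\[
\zeta=\max\{q:\ q\le q_*\text{ or }|M_q-\rho|>\gamma\},\qquad\tau'=\tau\vee\zeta.
\]
Because $V$ is nondecreasing, $M_c\le4\rho$ for all $c\ge\zeta$. Optional stopping gives $\E M_{\tau'}=\rho$, so it suffices to bound $\E[M_T-M_{\tau'}]$.

\smallskip
\textbf{Step 1: Comparing $\tau'$ with $\sigma$.} Put $q_1=q_0/2>L/4$ and fix $q_*<q\le q_1$. The events $\{\tau<q\}$ and $\{\sigma<q\}$ depend only on the segment $(V(q),\dots,V(q_1))$. Write
\[
x=V(q),\quad y=\mu-V(q_1),\quad q_2=L-q_1\ge q_1,\quad D=|M_q-\rho|+|M_{q_1}-\rho|.
\]
The probability of a segment is proportional to $\binom{x+q-1}{x}\binom{y+q_2-1}{y}$. If $D\le4\gamma$, raising the whole segment by $\eps$ multiplies its probability by
\[
\Lambda=\prod_{i=1}^{\eps}\frac{1+(q-1)/(x+i)}{1+(q_2-1)/(y-i+1)}.
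\]
Both $(x+i)/(q-1)$ and $(y-i+1)/(q_2-1)$ are within $2D+4\eps/q\le12\gamma\le\rho/2$ of $\rho$. The function $z\mapsto\log(1+1/z)$ is $(4/w)$-Lipschitz on $[\rho/2,\infty)$. Hence
\[
|\log\Lambda|\le(16D+32\eps/q)/\gamma\le96.
\]

Take a segment that occurs on $\{\tau'<q\}$ and lower it by $\eps$. Since $\eps/q<\gamma$, the result is a valid segment with $D\le4\gamma$ and $\sigma<q$. This map is injective, so
\begin{align}
\P(\tau'<q)&\le\E[\Lambda;\ \sigma<q,\ D\le4\gamma]\notag\\
&\le\P(\sigma<q)+C\,\E\big[\min\{1,(D+\eps/q)/\gamma\};\ \sigma<q\big].\label{eq:shift}
\end{align}
In particular,
\begin{equation}\label{eq:compare}
\P(\tau'<q)\lesssim\P(\sigma<q).
\end{equation}
This also holds for $q=q_0$, where the right side is $1$, and for $q\le q_*$, where the left side is $0$. Summing over $q$ gives
\[
\E[1/\tau']\le1/q_0+\sum_q(2/q)\,\P(\tau'<q)\lesssim u.
\]

Let $X=\max_{c\ge\tau'}|M_c-\rho|$. Doob's inequality and~\eqref{eq:var} give
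\[
\E X^2\le4\,\E\sum_{c>\tau'}M_c(1+M_c)\Big(\frac1{c-1}-\frac1c\Big)\lesssim wu.
\]
If $\tau<\zeta$, then $X>\gamma$ or $\tau'\le q_*$. Since $w/\gamma^2=q_*$, Markov's inequality gives
\begin{equation}\label{eq:exit}
\P(\tau<\zeta)\lesssim q_*u.
\end{equation}
Now subtract $\P(\sigma<q,\zeta<q)$ from~\eqref{eq:shift}. On that event $D\le2X$, and the rest of $\{\sigma<q\}$ is contained in $\{\tau<\zeta\}$. We obtain
\begin{equation}\label{eq:gap}
\P(\tau'<q\le\sigma)\lesssim q_*u+\gamma^{-1}\,\E[X+\eps/q;\ \sigma<q].
\end{equation}
The left side vanishes unless $q_*<q\le q_1$.

\smallskip
\textbf{Step 2: The event $T<\zeta$.} Here $\tau<\zeta=\tau'$. Given $\Fc_\zeta$, apply Lemma~\ref{lem:free} to the path on $[0:\zeta]$, with $K=1$, slope $M_\zeta\le4\rho$ and $\nu=\lfloor\eps/(1+\rho)\rfloor$. It gives $M_T-M_\zeta\le8\eps/T+\Xi$ on $\{T<\zeta\}$, where $\E[\Xi\mid\Fc_\zeta]\lesssim\gamma$. The event $\{\tau<\zeta\}$ is in $\Fc_\zeta$, so~\eqref{eq:exit} gives
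\begin{equation}\label{eq:low}
\E[M_T-M_{\tau'};\ T<\zeta]\lesssim\E[\eps/T]+\gamma q_*u\lesssim\E\varphi(T).
\end{equation}

\smallskip
\textbf{Step 3: The gain across scales.} Let $\Gamma_q$ be the maximum of $(M_c-M_{(q/4)\vee\tau})_+$ over the integers $c\in[q/4,q/2)$ with $c\ge\tau$ and $V(c)\ge\beta_c-\eps$. Set $\Gamma_q=0$ if there is no such $c$. If $T\ge\zeta$, then $T\in[q/4,q/2)$ for some $q$ with $\zeta\le q/4$ and $\tau'<q$. Telescoping from $(q/4)\vee\tau$ down to $\zeta\vee\tau$ shows that, on $\{T\ge\zeta\}$,
\begin{equation}\label{eq:split}
M_T-M_{\tau'}\le\sum_q\mathbf 1\{\tau'<q\}\,\Gamma_q+\sum_q\mathbf 1\{\tau'<q\le\sigma\}\,|M_q-M_{(q/2)\vee\tau}|.
\end{equation}
The events in the second sum are in $\Fc_q$. On them, by~\eqref{eq:var}, the increment has conditional absolute mean $\lesssim\sqrt{w/q}$. Use~\eqref{eq:gap}, the identity $\sqrt{w/q_*}=\gamma$, and then Cauchy--Schwarz. The expectation of the second sum is at most a constant times
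\begin{align}
\sum_{q>q_*}\sqrt{\frac wq}\,\P(\tau'<q\le\sigma)
&\lesssim\gamma q_*u+\gamma^{-1}\E\big[X\sqrt{w/\sigma}\big]+\eps u\notag\\
&\lesssim\eps u+wu/\gamma=2\eps u.\label{eq:across}
\end{align}

\smallskip
\textbf{Step 4: The gain within a scale.} We claim that
\begin{equation}\label{eq:within}
\E[\Gamma_q\mid\Fc_q]\lesssim\varphi(q)\quad\text{on }\{\tau'<q\}.
\end{equation}
Work conditionally on $\Fc_q$ on this event. Then $q>q_*$ and $\theta=M_q\in[\rho/2,2\rho]$, so $w/4\le w_\theta\le4w$.

Put $v=V(q)=q\theta\ge1$. The first $q$ increments of $V$ are distributed as independent geometric variables of mean $\theta$, conditioned to sum to $v$. Stirling's formula gives
\[
g_q(v)=\frac q{q+v}\binom{q+v}{v}\frac{q^qv^v}{(q+v)^{q+v}}\gtrsim\sqrt{\frac{q}{v(q+v)}}=(qw_\theta)^{-1/2}.
\]
Relative to the walk of Lemma~\ref{lem:near}, the law of $(V(q-t))_{0\le t\le3q/4}$ has density $g_{q/4}(V(q/4))/g_q(v)$. By~\eqref{eq:local}, this density is at most $C$.

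Let $s_0$ be the power of two in $(q_*/16,q_*/8]$. For each power of two $s\in[s_0,q/8]$, split $[q/4,q/2)$ into blocks $I=[y,y+s)$, with $y$ a multiple of $s$. Define
\[
E_I=\{\tau<y,\text{ and }V(c)\ge\beta_c-\eps\text{ for some }c\in I\}\in\Fc_y.
\]
In the time $t=q-c$, the block $I$ has number $(q-y)/s\ge5$. Also $sw_\theta\ge\eps^2/64$. Lemma~\ref{lem:near} and the density bound give
\begin{equation}\label{eq:blocks}
\sum_{|I|=s}\P(E_I\mid\Fc_q)\lesssim\eps/\sqrt{sw}.
\end{equation}
On $[q/4,q]$ we have $M_c\le4\theta\le8\rho$. By~\eqref{eq:var} and Doob's inequality, the largest change of $M$ in this range during the $s$ steps after a stopping time has conditional mean
\begin{equation}\label{eq:osc}
\lesssim\sqrt{sw}/q.
\end{equation}

Take any $c$ allowed in the definition of $\Gamma_q$, and put $y_s=s\lfloor c/s\rfloor$. Since $y_{q/4}=q/4$,
\[
M_c-M_{(q/4)\vee\tau}=(M_c-M_{y_{s_0}\vee\tau})+\sum_{s=s_0,2s_0,\dots,q/8}(M_{y_s\vee\tau}-M_{y_{2s}\vee\tau}).
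\]
The term for $s$ vanishes unless $\tau<y_s$ and $y_{2s}=y_s-s$. In that case $E_I$ occurs for the block of length $s$ containing $c$. Uniformly in $c$, the term is therefore at most
\[
\sum_{I=[y,y+s),\ y>q/4}\mathbf 1_{E_I}\,|M_y-M_{(y-s)\vee\tau}|.
\]
By~\eqref{eq:blocks} and~\eqref{eq:osc}, this has mean $\lesssim\eps/q$.

For the first term, let $I=[y,y+s_0)$ be the block containing $c$. Let $\sigma_I$ be the largest $c'\in I$ with $V(c')\ge\beta_{c'}-\eps$. Both $c$ and $y\vee\tau$ lie in $[y,\sigma_I]$, so the term is at most $2\max_{y\le c'\le\sigma_I}|M_{c'}-M_{\sigma_I}|$. The event that $\sigma_I$ exists and $\sigma_I\ge\tau$ is known at time $\sigma_I$, and it is contained in $E_I\cup\{\tau\in I\}$. By~\eqref{eq:blocks}, the probabilities of these events sum over $I$ to at most $C$. By~\eqref{eq:osc}, the maximum of the first term thus has mean $\lesssim\sqrt{s_0w}/q\le\eps/q$.

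There are at most $C\log(e+q/q_*)$ terms in all, which proves~\eqref{eq:within}.

\smallskip
\textbf{Step 5: Summing.} Note that $\varphi(2^ix)\le(1+i)2^{-i}\varphi(x)$ for $i\ge0$. By~\eqref{eq:within} and~\eqref{eq:compare}, the first sum in~\eqref{eq:split} has mean at most a constant times
\[
\sum_q\varphi(q)\,\P(\sigma<q)\lesssim\E\varphi(\sigma)\le\E\varphi(T).
\]
Adding~\eqref{eq:low} and~\eqref{eq:across} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the version with $r$; the case $r=1$ is~\eqref{eq:main}. We may assume $r\le m$ and $\alpha L\ge1$, since otherwise nothing is reported. Put $\kappa=\alpha L/m$ and $\eps=\lceil2b\rceil$. Then $\eps\ge2a+2d/\kappa$ and $\eps\ge1+\rho$.

Let $\Nt(c)=\#\{i:L\pt_i\le c\}$. By~\eqref{eq:model},
\[
\Nt(c-d)-a\le N(c)\le\Nt(c+d)+a.
\]
If $c>\kappa\Rt$, then $\Nt(c)<c/\kappa$. Otherwise $j=\Nt(c)>\Rt$ would satisfy $\Nt(\kappa j)\ge j$, contrary to the definition of $\Rt$. Hence
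\begin{equation}\label{eq:above}
N(c)<(c+d)/\kappa+a\qquad\text{whenever }c+d>\kappa\Rt.
\end{equation}

Define $T_0=(1\vee\lfloor\kappa r\rfloor)+d$ and $T=T_0\vee(\lfloor\kappa\Rt\rfloor+d)$. Then $\kappa(\Rt\vee r)/2\le T\le L/4$. Condition on $\Gc$, and extend $G$ from Lemma~\ref{lem:path} to be constant to the right of its domain. Set $\beta_c=0$ for $c\le T_0$, set $\beta_c=\infty$ for $c>L/4$, and otherwise set
\[
\beta_c=\min\{v\in\mathbb Z_{\ge0}:\ v+G(c+v)\ge(c+d)/\kappa+a\}.
\]

We check~\eqref{eq:adm}. By~\eqref{eq:above}, $V(c)<\beta_c$ for $c>T$. The other condition is trivial if $T=T_0$. If $T>T_0$, then $N(T)\ge\Nt(T-d)-a=\Rt-a\ge(T-d)/\kappa-a$. Since $G$ is nondecreasing,
\[
V(T)+\eps+G(T+V(T)+\eps)\ge N(T)+\eps\ge(T+d)/\kappa+a.
\]
Thus $V(T)+\eps\ge\beta_T$, and Proposition~\ref{prop:stop} applies.

When $\Rt\ge r$, some $p$-value is rejected, so $\kappa\Rt\ge1$ and $T=\lfloor\kappa\Rt\rfloor+d$. The number of false rejections is then at most
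\[
m_a+a+V(T)\le m_a+a+\kappa\Rt M_T+dM_T.
\]
If $d\ge1$, then~\eqref{eq:above} at $c=T\ge d$ gives $dM_T\le2d/\kappa+a\le\eps$. So in all cases the reported FDP satisfies
\[
\FDP\le\kappa M_T+\frac{m_a+a+\eps}{\Rt\vee r}.
\]
Finally, $\kappa\rho=\alpha(m_0-m_a)/m$ and $\kappa w\le\lambda\alpha$, and the lower bound on $T$ gives
\[
\kappa\varphi(T)\le\frac{2\eps}{\Rt\vee r}\log\Big(e+\frac{\lambda\alpha(\Rt\vee r)}{\eps^2}\Big).
\]
Taking expectations proves the bound, since $a\le b\le\eps\le3b$.

If $a=d=0$, take $\eps=0$ and replace $L/4$ by $\ell$ in the definition of $\beta$. The same argument shows that $T=\max\{c:V(c)\ge\beta_c\}$. This is a stopping time, so $\E M_T=\rho$ and the last term disappears.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use two standard facts. The first is the cycle lemma~\cite{takacs}: if $S_1,\dots,S_t$ are the partial sums of exchangeable integer variables bounded above by $1$, then
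\begin{equation}\label{eq:cycle}
\P(S_1>0,\dots,S_t>0\mid S_t)=(S_t)_+/t.
\end{equation}
The second follows from Stirling's formula. There is an absolute constant $K\ge12$ such that, for $\alpha\le1/4$ and $\alpha t\ge K$, both $\mathrm{Poisson}(\alpha t)$ and $\mathrm{Bin}(t,\alpha)$ give mass $\gtrsim(\alpha t)^{-1/2}$ to each integer within $2\sqrt{\alpha t}$ of $\alpha t$.

\smallskip
\textbf{Step 1: The instance.} Let the nulls be independent and uniform on $[0,1]$, let $\hat s(z)=-z$, and let $m_1=4r$. Fix $\eta\in\{0,1\}^{4r}$ with $\sum_{j\le2r}\eta_j\le r$. If $\eta_j=1$, place the $j$th non-null at $1$. If $\eta_j=0$, place it at $0$ when $j\le2r$, and at $\alpha(j-1/2)/m$ when $j>2r$. The attacker moves its $a$ fixed nulls all to $0$ or all to $1$, whichever gives the larger FDP.

At least $r$ non-nulls are at $0$, so $\Rt\ge r$ once $L\ge m/\alpha$. As $\ell\to\infty$ with $m$ fixed, the $p$-value of each test point converges almost surely to its position. Almost surely no position equals a critical value $\alpha j/m$, $j\in[1:m]$. So the FDR converges to that of BH applied to the positions, and it suffices to prove the bound for this limit.

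In this appendix, let $V(j)$ count the unattacked nulls in $[0,\alpha j/m]$, and put $M_j=V(j)/j$. Let $U(j)$ be $j$ minus the number of non-nulls in that interval, and put $D=V-U$. For $2r\le j\le4r$ we have $U(j)=\eta_1+\dots+\eta_j$. Beyond $4r$, $U$ increases by one at each step.

The two attacks give $R_a$ and $R_0$ rejections, where $R_y=\max\{j\le m:D(j)\ge-y\}\ge r$. Their FDPs are $M_{R_a}+a/R_a$ and $M_{R_0}$. Both indices are stopping times for the reverse martingale $M$, whose mean is $\alpha_m=\alpha(m-4r-a)/m$. Therefore
\begin{equation}\label{eq:two}
\FDR\ge\alpha_m+\max\big\{\E[a/R_a],\ \E(M_{R_0}-M_{R_a})_+\big\},
\end{equation}
and $\alpha_m\to\alpha$ as $m\to\infty$.

From $R_a\le V(R_a)+5r$ we get $\E[a/R_a]\ge(1-\alpha)a/(5r)$. This proves the theorem when $\alpha r/a^2\le K^2$. Assume from now on that $\alpha r/a^2>K^2$.

\smallskip
\textbf{Step 2: Favorable events.} Draw the $\eta_j$ independently from $\mathrm{Bernoulli}(\alpha)$. Consider integers
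\begin{gather*}
2r\le i\le3r,\qquad Ka^2/\alpha\le t\le r,\\
\alpha i\le x\le\alpha i+\sqrt{\alpha i},\qquad\alpha t-2\sqrt{\alpha t}\le y\le\alpha t-\sqrt{\alpha t}.
\end{gather*}
Let $E(i,t,x,y)$ be the event that
\begin{enumerate}
\item[(i)] $V(i)=U(i)=x$;
\item[(ii)] $V(i+t)-V(i)=y$, $U(i+t)-U(i)=y+a$, and $D(j)<D(i)$ for $i<j\le i+t$;
\item[(iii)] $D(j)<D(i+t)$ for $i+t<j\le m$.
\end{enumerate}
On this event $\sum_{j\le2r}\eta_j\le x\le r$, so $\eta$ is allowed in Step~1. Also $R_0=i$ and $R_a=i+t$, so the events are disjoint. Since $x\ge\alpha i$,
\begin{equation}\label{eq:gain}
M_{R_0}-M_{R_a}=\frac{xt-yi}{i(i+t)}\ge\frac{\alpha t-y}{i+t}\ge\frac{\sqrt{\alpha t}}{4r}.
\end{equation}

\smallskip
\textbf{Step 3: Their probabilities.} Given $\eta$ and $V(1),\dots,V(4r)$, the later increments of $-D$ are exchangeable and at most $1$. Their mean is at least $1-\alpha/(1-4r\alpha/m)$, which exceeds $1/2$ for large $m$. By~\eqref{eq:cycle}, with conditional probability at least $1/2$ we have $D(j)<D(4r)$ for all $j>4r$.

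As $m\to\infty$, the first $4r$ increments of $V$ converge in law to independent $\mathrm{Poisson}(\alpha)$ variables. In this limit, (i), (ii) and the part of (iii) up to $4r$ are independent.

Condition (i) has probability $\gtrsim1/(\alpha r)$. The two totals in (ii) have joint probability $\gtrsim1/(\alpha t)$, because $a\le\sqrt{\alpha t}$. Given these totals, the rest of (ii) has probability $a/t$ by~\eqref{eq:cycle}. The part of (iii) up to $4r$ involves at most $2r$ steps. By~\eqref{eq:cycle}, its probability is at least
\[
\frac1{2r}\,\E\big(\mathrm{Bin}(2r,\alpha)-\mathrm{Poisson}(2\alpha r)\big)_+\gtrsim\sqrt{\alpha/r},
\]
where the two variables are independent. Altogether,
\[
\liminf_{m\to\infty}\P\big(E(i,t,x,y)\big)\gtrsim\frac1{\alpha r}\cdot\frac{a}{\alpha t^2}\cdot\sqrt{\frac\alpha r}.
\]

For each $t$ there are $\gtrsim r\sqrt{\alpha r}\sqrt{\alpha t}$ choices of $(i,x,y)$. By~\eqref{eq:gain}, for large $m$ these events contribute to $\E(M_{R_0}-M_{R_a})_+$ at least a constant times
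\[
\frac ar\sum_{Ka^2/\alpha\le t\le r}\frac1t\gtrsim\frac ar\log\frac{\alpha r}{a^2}.
\]
Some allowed deterministic $\eta$ does at least as well as this average. Choose $m$ large, then this $\eta$, and then $\ell$ large. The theorem follows from~\eqref{eq:two}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:sqrt}}\label{app:sqrt}
Put $Q=\lfloor m^{2/3}\rfloor$ and $K=\binom Qa$, so that $\log K\asymp a\log m$. A data point consists of an integer tag and one coordinate $x_S$ for each $a$-subset $S$ of $[1:Q]$. For nulls, the tag is uniform on $[1:Q]$ and the coordinates are uniform on $[0,1]$, all independently. Non-nulls have tag $0$ and all coordinates equal to $-1$.

The map $f$ negates the tag. The learner uses the score $-x_S$ if the set of negative tags in the mixed sample is $-S$, and uses a default $S$ otherwise. With probability at least $1-Qe^{-m/(2Q)}=1-o(1/m)$, every tag occurs among the null test points. The attacker can then select any $S$, and picks the one with the largest FDP. All non-nulls have $p$-value $1/L$ and are rejected, so $\Rt\ge m/2$.

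Put
\[
\alpha_0=\alpha/2,\qquad r_0=m_1/(1-\alpha_0),\qquad t_0=\alpha r_0/m,\qquad t=(\lfloor Lt_0\rfloor-1)/\ell.
\]
Then $m_0t\ge\alpha_0r_0-1$ and $m_0t\asymp\alpha m$. Fix $S$. A binomial variable with integer mean has that mean as a median. So with probability at least $1/2$, at most $\ell t$ calibration points have $x_S\le t$. In that case, under the score $-x_S$, every test point with $x_S\le t$ has $p$-value at most $t_0$.

The reverse Chernoff bound of~\cite{ky} states that
\[
\P\big(\mathrm{Bin}(j,t)\ge(1+\delta)jt\big)\ge e^{-9\delta^2jt}\qquad\text{if }0<t,\delta\le1/2\text{ and }\delta^2jt\ge3.
\]
Apply it with $j=m_0$ and $\delta^2m_0t=(\log K)/18$, which is allowed for large $m$. With probability at least $K^{-1/2}/2$, at least $\alpha_0r_0+y$ null $p$-values are then at most $t_0$, where
\[
y=\delta m_0t-1\asymp\sqrt{\alpha ma\log m}.
\]
These events are independent across the $K$ sets $S$. So at least one occurs with probability at least $1-e^{-\sqrt K/2}=1-o(1/m)$.

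For such an $S$, at least $r_0+y$ of the $p$-values are at most $\alpha r_0/m$, so BH rejects all of them. Hence
\[
\FDP\ge\frac{\alpha_0r_0+y}{r_0+y}\ge\alpha_0+\frac y{2m}.
\]
Taking expectations proves the claim, since $\omega\asymp1/m$, $\lambda\asymp1$ and $H\asymp a\log m$.\hfill$\square$

\end{document}
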